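# Chain Reachable Robustness Gives No Complexity Bound, Even for Two Non-expansive Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitzsimmons and Liu showed that chain reachable robustness restricts the long-term behavior of a control system, and they proposed non-expansive systems as a place to look for verifiable criteria. We show how little robustness implies in this class. For every computable 1-Lipschitz function $\phi:[0,1]^d\to[0,1]$ we construct two rational piecewise affine maps of a box, non-expansive in a common, suitably chosen norm. The system they form is robust at every point, and its unique minimal set projects onto the region under the graph of $\phi$. Hence, in a fixed (large) dimension, no computable function bounds the time needed to compute the reachable set or the precision at which robustness takes effect. Recognizing robustness of such systems is $\Pi^0_2$-hard.

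## 1 Introduction

The reachable set of a control system can be approximated from inside by following trajectories, and from outside by following slightly perturbed trajectories. A system is chain reachable robust when the two approximations have the same limit. Collins [9] showed that this condition makes the closure of the reachable set computable.

Fitzsimmons and Liu [12] proved that robustness at every point has strong consequences. On a compact connected space all minimal sets are Lyapunov stable, and there are either one or infinitely many. The thesis [11] develops the case that the condition is very restrictive. The paper [12] ends by asking for verifiable sufficient conditions, and suggests beginning with systems that are non-expansive for each control. One might hope that such systems, when robust, are rigid enough to satisfy quantitative estimates, or that the necessary conditions can be strengthened to a checkable characterization.

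Our main result, Theorem 1, rules out both hopes. Take 1-Lipschitz functions $\phi^-\le\phi^+$ from $[0,1]^d$ to $[0,1]$, the first computable from below and the second from above. We construct two rational piecewise affine maps of a box, non-expansive in a suitable norm, together with an initial point. The closed reachable set projects onto the region under $\phi^-$, and the chain reachable set onto the region under $\phi^+$. The system is robust at every point exactly when $\phi^-=\phi^+$. Thus, for regions of this form, computability is the only restriction that robustness imposes. The lower bounds follow already from $d=0$.

The closest earlier results are of two kinds. First, Asarin and Bouajjani [1] showed that robust machines recognize all decidable languages and that perturbed reachability is undecidable for piecewise affine maps; see also [6]. Blanc and Bournez [4] and Blanc [3] related polynomial robustness to PSPACE. The piecewise affine simulations used there read a tape by magnifying small differences between states, which a non-expansive map cannot do. The same is true of the simulations in [5], which use Hooper's theorem [14] to handle all initial states at once. The noncomputable attractors of [19] come from general computable maps.

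Second, probabilistic automata are non-expansive, and their undecidability theory [8, 10] shows that non-expansive systems can have noncomputable reachable sets. We borrow from that theory the idea of accumulating a tiny gain by repetition. It gives no upper bound on what perturbed trajectories reach, however, and such a bound is the main difficulty here. We obtain it by forcing the controls to spell balanced words of irrational slope, which eventually display every solution of a given Diophantine equation.

Section 2 describes the chain reachable set of a non-expansive system and recalls some computability theory. Section 3 gives the construction, Theorem 1 and the lower bounds. Section 4 discusses the hypotheses.

## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and $t_+=\max(t,0)$. The symbol $|\cdot|$ denotes the maximum norm and its operator norm.

A *system* is a finite family of continuous self-maps $f_u$ of a compact metric space $X$. Put $F[x]=\{f_u(x)\}_u$. A *trajectory* satisfies $x_{t+1}\in F[x_t]$, and a *$\delta$-chain* satisfies $\operatorname{dist}(x_{t+1},F[x_t])<\delta$. The system is *non-expansive* if every $f_u$ is 1-Lipschitz.

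**Definition 1.** The *reachable set* $R[x]$ consists of the endpoints of finite trajectories from $x$, including $x$. The *chain reachable set* $CR[x]$ consists of the points that end a $\delta$-chain from $x$ for every $\delta>0$. The system is *robust* if $CR[x]=\overline{R[x]}$ for all $x\in X$.

A set $A$ is *invariant* if $F[A]\subseteq A$. A *minimal set* is minimal among nonempty closed invariant sets. The set $CR[x]$ is closed, and $\overline{R[x]}$ is invariant and contains a minimal set [12, Section 2].

### 2.1 The Maximal Attractor

The *maximal attractor* is $\Omega=\bigcap_n F^{\circ n}[X]$; see [16]. By compactness $F[\Omega]=\Omega$, and $\Omega$ is the set of endpoints of *backward trajectories* $(x_t)_{t\le0}$. It contains every minimal set. The following proposition uses a standard argument about compact semigroups.

**Proposition 1.** *For a non-expansive system on a compact connected space, $CR[x]=R[x]\cup\Omega$ for all $x$. The system is robust if and only if $\Omega$ is a minimal set.*

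*Proof.* Let $y\in CR[x]$, and take a $1/k$-chain from $x$ to $y$ for each $k$. If infinitely many have the same length, a limit of them shows that $y\in R[x]$. Otherwise, limits of their last $n$ steps show that $y\in F^{\circ n}[X]$ for all $n$.

Conversely, let $y\in\Omega$. A backward trajectory gives $y=g_n(y_n)$ with $g_n=f_{u_1}\circ\dots\circ f_{u_n}$. The uniform closure $S$ of the nonempty compositions is a compact topological semigroup, by the Arzelà–Ascoli theorem. Choose $n_k$ with $g_{n_k}\to g$ and $y_{n_k}\to y'$, and write $g_{n_{k+1}}=g_{n_k}h_k$. A limit point $h$ of $(h_k)$ satisfies $gh=g$. So $\{h\in S:gh=g\}$ is a nonempty compact semigroup, and it contains an idempotent $e$.

If $s\in S$ and $\operatorname{dist}(s(a),b)<\delta$, then there is a $\delta$-chain from $a$ to $b$: follow a composition close to $s$ and jump at the last step. The set $e(X)$ is connected and is fixed pointwise by $e$, so any two of its points are joined by a $\delta$-chain. We can therefore pass from $x$ to $e(x)$, then to $e(y')$, and then to $g(e(y'))=y$.

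If the system is robust and $a$ lies in a minimal set $A$, then $\Omega\subseteq CR[a]=A\subseteq\Omega$. If $\Omega$ is minimal, then it is the only minimal set. It thus lies in every $\overline{R[x]}$, which gives robustness. ∎

Call a backward trajectory *recurrent* if $x_{t_k}\to x_0$ for some $t_k\to-\infty$. A continuous function that is monotone along a recurrent trajectory is constant along it. Every nonempty compact $Y$ with $Y\subseteq F[Y]$ contains a recurrent backward trajectory. This is Birkhoff's recurrence theorem for the shift on the compact space of backward trajectories in $Y$.

### 2.2 Computability

A map is *rational piecewise affine* if it is built from rational affine functions by rational linear combinations, maxima and minima. Such a map is continuous.

Let $\mathcal L_d$ be the set of functions $\phi:[0,1]^d\to[0,1]$ that are 1-Lipschitz for $|\cdot|$. Thus $\mathcal L_0=[0,1]$. Put
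$$\operatorname{hyp}\phi=\{(y,z):y\in[0,1]^d,\ 0\le z\le\phi(y)\}.$$
The function $\phi$ is *lower semicomputable* if the rational pairs $(a,b)$ with $b<\phi(a)$ are computably enumerable (c.e.). It is *upper semicomputable* if those with $b>\phi(a)$ are c.e., and *computable* if both hold.

We use the Davis–Putnam–Robinson–Matiyasevich theorem in its universal form [18].

**Proposition 2.** *For each $k$ there are $r\ge k$ and $D$ with the following property. From a program enumerating $S\subseteq\mathbb N^k$, one can compute an integer polynomial in $r$ variables, of degree at most $D$, whose zero set in $\mathbb N^r$ projects onto $S$ in the first $k$ coordinates.*

## 3 Non-expansive Systems with Prescribed Reachable Sets

Fix $\phi^-\le\phi^+$ in $\mathcal L_d$, respectively lower and upper semicomputable. Say that $j\in\mathbb N^r$ *codes* the pair $(a,b)=(\hat\jmath/j_1,\ j_2/j_1)$, where $\hat\jmath=(j_3,\dots,j_{d+2})$. Proposition 2 gives polynomials $P^\pm$ in $r$ variables such that:

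- the zeros of $P^+$ code exactly the rational pairs with $a\in(0,1]^d$ and $b>\phi^+(a)$;
- the zeros of $P^-$ code exactly the rational pairs with $a\in(0,1]^d$ and $0<b<\phi^-(a)$.

Put $\lambda=1/8$ and $N=2r+1$. Let $\Sigma\subset\mathbb R^d$ consist of $0$ and the standard basis vectors with both signs, so that $|y|=\max_{\sigma\in\Sigma}\sigma\cdot y$.

The state will contain a point $(y,z)$. The controller may raise $z$ slightly by exhibiting a suitable zero of $P^-$. To keep $z$ positive, it must also run a clock. The clock exhibits all zeros of $P^+$, and these lower $z$ if $z>\phi^+(y)$.

### 3.1 The Clock

A *block* is a tuple $(v_1,\dots,v_N)$ of nonempty binary words such that $v_1$ has length $4N$ and the length of $v_{i+1}$ is the number of ones in $v_i$. A *letter* $u$ is a block together with $r+d+1$ *free bits*. There are finitely many letters. Let $\chi(u)$ be the number of ones in $v_N$, minus $2N$.

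A *history* is a sequence of letters $\omega=u_0u_1\cdots$, with the most recent first. Put $\omega^{(t)}=u_tu_{t+1}\cdots$. Concatenating the $i$-th words of the blocks gives the *clock track* $w^i$. The free bits form $r+d+1$ *free tracks*. For a binary sequence $w$, let $\operatorname{val}(w)=\sum_{l\ge0}\lambda^lw_l$.

**Definition 2.** A history is *regular* if there are $p\in\mathbb R$ and $q_0,q_1,\ldots\in[0,N]$ such that

1. $p\le\operatorname{val}(w)\le p+1$ for every suffix $w$ of every clock track;
2. $q_t=q_{t+1}+\chi(u_t)$ for all $t\ge 0$.

Regularity depends only on the blocks, and it passes from $\omega$ to $\omega^{(t)}$. Let $h_i(m)$ count the ones among the first $m$ digits of $w^i$. For $1\le i\le r$ and $j\in\mathbb N^r$, put
$$D_i(m)=h_{2i-1}(m)-h_{2i}(m),\qquad \nu_\omega(j)=\prod_{i=1}^r\lambda^{j_i}D_i(j_i).$$

The relation between condition 1, balanced words and rotations is classical; see [7] and [17, Chapter 2]. Forcing aperiodicity through arithmetic on balanced sequences goes back to Kari [15], and incommensurable rotations are used to define arithmetic in [13].

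**Lemma 1.** *There is a regular history with $p\in[0,2]$. Every regular history $\omega$ has the following properties.*

1. *Each $D_i$ takes values in $\{0,1\}$ or in $\{0,-1\}$. In particular, $\nu_\omega$ does not change sign.*
2. *Given $k\in\mathbb N^r$ and $L\ge\max_i k_i$, there is $t$ such that the functions $D_i$ of $\omega^{(t)}$ satisfy $D_i(k_i)=1$ and $D_i(m)=0$ for all other $m\le L$.*

*Proof.* For existence, let $\theta=2^{-1/N}$, and let $w$ have $\lfloor m\theta\rfloor$ ones among its first $m$ digits. Put $n_0(t)=4Nt$ and $n_i(t)=\lfloor\theta n_{i-1}(t)\rfloor$. Then
$$0\le4Nt\theta^i-n_i(t)\le i,$$
so $n_i(t+1)-n_i(t)\ge N$ for $i\le N$. Let the $i$-th word of $u_t$ consist of the digits $w_l$ with $n_{i-1}(t)\le l<n_{i-1}(t+1)$. This defines blocks, and condition 2 holds with $q_t=2Nt-n_N(t)$.

Every clock track equals $w$. For two suffixes of $w$, let $D(m)$ be the difference between their numbers of ones in the first $m$ places. Then $|D(m)|\le1$, so their values differ by
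$$\Big|\sum_{m\ge1}(\lambda^{m-1}-\lambda^m)D(m)\Big|\le1 .$$
Take $p$ to be the infimum of these values.

Now let $\omega$ be any regular history. We claim that two factors of equal length, from any clock tracks, have numbers of ones differing by at most 1. Take a shortest counterexample, of length $m$. By minimality the difference is exactly 1 on all nonempty proper prefixes, so the factors are $1v1$ and $0v0$. Suffixes beginning with them have values differing by at least $1+\lambda^{m-1}-\lambda^m/(1-\lambda)>1$, a contradiction. Hence $|D_i(m)-D_i(m')|\le1$ for all $m,m'$. Since $D_i(0)=0$, item 1 follows.

The least and greatest numbers of ones in a factor of length $m$ are superadditive and subadditive in $m$, respectively, and differ by at most 1. By Fekete's lemma there is $\theta$ such that $m\theta$ always lies between them. So there are constants $\rho_i$ with
$$\operatorname{ph}_i(m):=m\theta+\rho_i-h_i(m)\in[0,1]\qquad(m\ge0).$$
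Put $n_0(t)=4Nt$ and $n_i(t)=h_i(n_{i-1}(t))$. Passing to $\omega^{(t)}$ deletes $n_{i-1}(t)$ digits of $w^i$. We have $n_N(t)=4Nt\theta^N+O(1)$, while condition 2 gives $n_N(t)=2Nt+O(1)$. Thus $\theta^N=1/2$, and $1,\theta,\dots,\theta^{2r}$ are linearly independent over $\mathbb Q$.

We next show that the *phase vectors* $(\operatorname{ph}_i(n_{i-1}(t)))_{i\le2r}$ are dense in $[0,1]^{2r}$. Fix $\gamma\in(0,1)^{2r}$ and a small $\epsilon>0$. Kronecker's theorem gives a large $t$ and positive integers $m_i$ with
$$\Big|4Nt\theta^i+\sum_{l=1}^i\theta^{i-l}(\rho_l-\gamma_l)-m_i\Big|<\epsilon\qquad(1\le i\le2r).$$
Set $m_0=4Nt$. The number $m_{i-1}\theta+\rho_i-m_i$ is within $2\epsilon$ of $\gamma_i$, so it lies in $(0,1)$. It differs from $\operatorname{ph}_i(m_{i-1})$ by an integer, so the two are equal. By induction $m_i=n_i(t)$, and density follows.

If a track of $\omega^{(t)}$ has phase $s$, then its first $m$ digits contain $\lfloor m\theta+s\rfloor$ ones whenever $m\theta+s\notin\mathbb Z$. Choose the phases of tracks $2i-1$ and $2i$ slightly above and slightly below the fractional part of $-k_i\theta$. Since $\theta$ is irrational, the two counts differ by 1 at $m=k_i$ and agree at all other $m\le L$. ∎

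### 3.2 Two Tests

**Definition 3.** A *register* is a bounded map $\Xi$ from histories to some $\mathbb R^m$ such that
$$\Xi(u\omega)=A_u\Xi(\omega)+b_u,$$
with $A_u,b_u$ rational and $|A_u|\le1/2$. An *observable* is a rational linear form in a register.

Registers are continuous for the product topology. The next lemma adapts the familiar encoding of polynomials by triangular matrices and Kronecker products; see for example [2].

**Lemma 2.** *The observables form a $\mathbb Q$-algebra containing the rational constants and the following functions.*

1. *$\sum_l g(l)w^i_l$, where $g$ is rational-valued and $g(l)=\lambda^lQ(l)$ for all large $l$, with $Q$ a rational polynomial.*
2. *The number in $[0,1]$ whose binary expansion is a given free track.*
3. *$J^k\lambda^J$ for $k\ge0$, where $J\in\mathbb N\cup\{\infty\}$ is the position of the first 1 on a given free track. The value is $0$ if $J=\infty$.*

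*Proof.* Constants, sums and item 2 are immediate. If $\Xi,\Xi'$ are registers, then
$$(\Xi\otimes\Xi')(u\omega)=(A_u\otimes A'_u)(\Xi\otimes\Xi')(\omega)+\text{an affine function of }(\Xi(\omega),\Xi'(\omega)).$$
Since $|A_u\otimes A_u'|\le1/4$, the triple $(\Xi,\Xi',\epsilon\,\Xi\otimes\Xi')$ is a register for small rational $\epsilon>0$.

For item 1, form a vector from the sums $\sum_l l^k\lambda^lw^i_l$ with $k\le\deg Q$ and finitely many initial digits of $w^i$. Prepending a digit acts affinely on this vector. The linear part is triangular, with diagonal entries $\lambda$ or $0$, and a rational diagonal rescaling makes its norm at most $1/2$. Each letter prepends at least one digit, so we have a register. The same argument applies to $(J^l\lambda^J)_{0\le l\le k}$, because prepending a bit replaces $J$ by $1$ or by $J+1$. ∎

By item 1, the value of the suffix of $w^i$ at any fixed position is an observable. So is
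$$s_{i,k}=\sum_{m\ge1}m^k\lambda^mD_i(m)=\sum_{l\ge0}(w_l^{2i-1}-w_l^{2i})\,\lambda^l\sum_{m\ge1}(l+m)^k\lambda^m .$$

**Lemma 3.** *There are observables $\kappa$ and $\kappa_\sigma$ $(\sigma\in\Sigma)$, with $\kappa\ge0$ on all histories, such that*
$$C(\omega,y,z)=\min_{\sigma}\big(\kappa(\omega)(z-\sigma\cdot y)-\kappa_\sigma(\omega)\big)$$
*has the following property. For every regular $\omega$ and every $(y,z)\in[0,1]^{d+1}$,*
$$z\le\phi^+(y)\iff C(\omega^{(t)},y,z)\le0\ \text{ for all }t\ge0 .$$

*Proof.* Put
$$\Lambda_\sigma(j)=j_1z-j_2-\sigma\cdot(j_1y-\hat\jmath),\qquad \Delta(j,k)=2\sum_i(j_i-k_i)^2 .$$
The coefficients of $\Lambda_\sigma$ have modulus at most 2, so $|\Lambda_\sigma(j)-\Lambda_\sigma(k)|\le\Delta(j,k)$ on integer vectors. If $k$ codes $(a,b)$, then
$$\min_\sigma\Lambda_\sigma(k)=k_1(z-b-|y-a|).\tag{1}$$
Let $\kappa=\sum_{j,k}j_1\nu_\omega(j)\nu_\omega(k)$, and define $\kappa_\sigma$ by
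$$\kappa\,(z-\sigma\cdot y)-\kappa_\sigma=\sum_{j,k\in\mathbb N^r}\big(\Lambda_\sigma(j)-\Delta(j,k)-k_1P^+(k)^2\big)\nu_\omega(j)\nu_\omega(k).\tag{2}$$
The sums converge absolutely. The functions $\kappa,\kappa_\sigma$ do not depend on $(y,z)$, and they are rational polynomials in the $s_{i,k}$. Hence they are observables.

We have $\kappa=s_{1,1}s_{1,0}\prod_{i>1}s_{i,0}^2$. If $D_1\not\equiv0$, let $m$ be the first index with $D_1(m)\neq0$. Then $|D_1(m+l)|\le l+1$ and $(m+l)/m\le l+1$. Since $\sum_{l\ge1}(l+1)^2\lambda^l<1$, both $s_{1,0}$ and $s_{1,1}$ have the sign of $D_1(m)$. Thus $\kappa\ge0$.

Suppose that $C>0$ at some regular history. By Lemma 1, $\nu$ is then a nonzero multiple of a probability distribution on $\mathbb N^r$. Write $\mathbb E$ for expectation under it, and put
$$\Pi(k)=\mathbb E_j\Delta(j,k)+k_1P^+(k)^2 .$$
By (2), $\mathbb E\Lambda_\sigma>\mathbb E\Pi$ for all $\sigma$. Choose $k$ with $\Pi(k)\le\mathbb E\Pi$. Then, for all $\sigma$,
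$$\Lambda_\sigma(k)\ge\mathbb E\Lambda_\sigma-\mathbb E_j\Delta(j,k)>k_1P^+(k)^2 .$$
Since $\Lambda_0(k)<k_1$, the integer $P^+(k)$ vanishes. For the pair $(a,b)$ coded by $k$, equation (1) gives
$$z>b+|y-a|>\phi^+(a)+|y-a|\ge\phi^+(y).$$

Conversely, let $z>\phi^+(y)$. Choose a rational $a\in(0,1]^d$ near $y$ and a rational $b$ with $\phi^+(a)<b<z-|y-a|$. Some zero $k$ of $P^+$ codes $(a,b)$. Apply item 2 of Lemma 1 with $L\to\infty$. By dominated convergence, the value of (2) at the resulting histories tends to $\lambda^{2(k_1+\dots+k_r)}\Lambda_\sigma(k)$. By (1), this is positive for every $\sigma$. ∎

The second test uses only the free tracks. Let $J=(J_1,\dots,J_r)$ list the positions of the first ones on the first $r$ free tracks. Let the other free tracks be the binary expansions of $(\alpha,\beta)\in[0,1]^d\times[0,1]$. By Lemma 2,
$$G_\sigma=\lambda^{J_1+\dots+J_r}\big(J_2-J_1\beta-\sigma\cdot(J_1\alpha-\hat J)-J_2P^-(J)^2\big)$$
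is an observable, equal to $0$ when some $J_i$ is infinite. Put $G=\min_\sigma G_\sigma$ and $\psi=\beta-|y-\alpha|$.

**Lemma 4.** *Fix $y\in[0,1]^d$.*

1. *If $G>0$, then $\psi<\phi^-(y)$.*
2. *If $0\le s<s'\le\phi^-(y)$, there are $g>0$ and a nonempty finite sequence $W$ of tuples of free bits such that $G\ge g$ and $s<\psi<s'$ for every history whose free bits begin with $W$.*

*Proof.* If $G>0$, then $J$ is finite, and $G_0>0$ forces $P^-(J)=0$. The pair coded by $J$ satisfies $\beta+|\alpha-a|<b<\phi^-(a)$. Hence $\psi<\phi^-(a)-|y-a|\le\phi^-(y)$.

For item 2, take $\alpha=y$ and $\beta\in(s,s')$. Choose a rational $a\in(0,1]^d$ near $y$ and a rational $b$ with $\beta+|y-a|<b<\phi^-(a)$. Let $J$ be a zero of $P^-$ coding $(a,b)$. For these free tracks, $G>0$ and $\psi=\beta$. By continuity, a long enough initial segment serves as $W$. ∎

### 3.3 The Maps

Choose one register $\Xi$, with values in $\mathbb R^m$, that carries $\kappa,\kappa_\sigma,G_\sigma,\alpha,\beta$ and the values of the first $4N$ suffixes of each clock track. Scale it so that $|b_u|\le1/2$. Its image $\Gamma$ is then a compact subset of $[-1,1]^m$.

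From now on we regard these observables as linear forms on $\mathbb R^m$. Multiplying $\kappa$ and all $\kappa_\sigma$ by one small positive rational, we arrange that
$$|\kappa(\xi)|\le|\xi|/8\qquad(\xi\in\mathbb R^m).$$

For a letter $u$, consider the forms that give the values of the suffixes of the clock tracks of $u\omega$ starting inside the block of $u$. Let $\operatorname{lo}_u(\xi)$ and $\operatorname{hi}_u(\xi)$ be their minimum and maximum at $A_u\xi+b_u$. Choose an integer $B\ge2$ that bounds all $|\operatorname{lo}_u|$ and $|\operatorname{hi}_u|+1$ on $[-1,1]^m$.

The state is $x=(y,z,c,p,q,\xi,(\zeta_\sigma)_{\sigma\in\Sigma})$, in the box
$$X=[0,1]^d\times[0,1]\times[0,1]\times[-B,B]\times[0,N]\times[-1,1]^m\times([-2,2]^m)^\Sigma .$$
The coordinates $p,q$ monitor Definition 2. Violations are charged to $c$, which caps $z$. The vector $\zeta_\sigma$ stands in for the product $(z-\sigma\cdot y)\xi$, which is not piecewise affine.

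Each letter $u$ gives two *working maps* $f_u^\downarrow$ and $f_u^\uparrow$. Both set
$$\begin{aligned}
&y'=y,\qquad \xi'=A_u\xi+b_u,\qquad \zeta'_\sigma=A_u\zeta_\sigma+(z-\sigma\cdot y)b_u,\\
&\tilde p=\min(p,\operatorname{lo}_u(\xi)),\qquad p'=\max(\tilde p,\operatorname{hi}_u(\xi)-1),\\
&\tilde q=q+\chi(u),\qquad q'=\min(N,\tilde q_+),\\
&c'=\big(c-(p-\tilde p)-(p'-\tilde p)-|q'-\tilde q|\big)_+ .
\end{aligned}$$
They set $z'=\min(c',z^\downarrow)$ and $z'=\min(c',z^\uparrow)$ respectively, where
$$\begin{aligned}
\tilde C&=\min_\sigma\big(\kappa(\zeta_\sigma)-\kappa_\sigma(\xi)\big),\\
z^\downarrow&=(z-\tilde C_+)_+,\\
z^\uparrow&=\max\big(z^\downarrow,\ \min(z^\downarrow+G(\xi),\ \psi(\xi,y))\big).
\end{aligned}$$

There is also a *reset map* for each letter $u$ and each vertex of the box of the coordinates $(y,c,p,q)$. It moves these coordinates halfway to the vertex, and sets $\xi'=A_u\xi+b_u$, $z'=0$ and $\zeta'=0$.

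All these maps are rational piecewise affine and send $X$ into $X$.

For $\gamma\in\Gamma$, put $\eta_\gamma(x)=\max_\sigma|\zeta_\sigma-(z-\sigma\cdot y)\gamma|$. Given a letter $u$, put $\gamma'=A_u\gamma+b_u\in\Gamma$. The formulas for $y'$ and $\zeta'$ in a working map give
$$\zeta'_\sigma-(z'-\sigma\cdot y)\gamma'=A_u\big(\zeta_\sigma-(z-\sigma\cdot y)\gamma\big)+(z-z')\gamma' .$$
Therefore
$$\eta_{\gamma'}(x')\le\tfrac12\eta_\gamma(x)+|z'-z|.\tag{3}$$

**Lemma 5.** *There is a norm in which all working maps and reset maps are non-expansive.*

*Proof.* Each map is continuous, and is affine on each of finitely many polyhedra covering the convex set $X$. It suffices to find a norm in which the linear parts $T$ of these pieces have norm at most 1. For $\gamma\in\Gamma$ and an arbitrary vector $x$, put
$$\mu_\gamma(x)=\max\big\{|z|+\tfrac12\eta_\gamma(x),\ 3|y|,\ 3(|c|+|p|+|q|)\big\}.$$
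We claim that $\mu_{\gamma'}(Tx)\le\mu_\gamma(x)+O(|\xi|)$, with a constant independent of $\gamma$ and $T$. For a reset map this is clear. For a working map, write $x'=Tx$, $\mu=\mu_\gamma(x)$ and $\eta=\eta_\gamma(x)$. Inequality (3) still holds, since the formulas for $y'$ and $\zeta'$ are linear.

In each linear part, either $p'=p$ and the charge for $p$ is $0$, or $p'=O(|\xi|)$ and the charge is $\pm p+O(|\xi|)$. Likewise, either $q'=q$ with charge $0$, or $q'=0$ with charge $\pm q$. Hence
$$|c'|+|p'|+|q'|\le|c|+|p|+|q|+O(|\xi|).$$

Up to $O(|\xi|)$, the coordinate $z'$ is one of $z$, $z-\kappa(\zeta_\sigma)$, $0$, $\sigma\cdot y$ and $c'$. So we can write
$$z'=(1-\tau)z+\tau s+\rho+O(|\xi|),\qquad |s|\le\mu/3,$$
where either $0\le\tau\le1/8$ and $|\rho|\le\eta/8$, or $\tau=1$ and $\rho=0$. For $z-\kappa(\zeta_\sigma)$ we take $\tau=\kappa(\gamma)$ and $s=\sigma\cdot y$; this is where we need $\kappa\ge0$ on $\Gamma$.

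In both cases $\frac14\eta+\frac32|\rho|\le(1-\frac\tau2)\frac\eta2$. By (3),
$$\begin{aligned}
|z'|+\tfrac12\eta_{\gamma'}(x')&\le(1-\tfrac\tau2)|z|+\tfrac32\tau|s|+\tfrac14\eta+\tfrac32|\rho|+O(|\xi|)\\
&\le(1-\tfrac\tau2)\mu+\tfrac\tau2\mu+O(|\xi|).
\end{aligned}$$
This proves the claim.

Since $|\xi'|\le|\xi|/2$, for large $K$ the norms $\|x\|_\gamma=\mu_\gamma(x)+K|\xi|$ satisfy $\|Tx\|_{\gamma'}\le\|x\|_\gamma$. Their unit balls are uniformly bounded. The closed convex hull of the union of these balls is a symmetric convex body that every $T$ maps into itself. Take it as the unit ball. ∎

### 3.4 The Minimal Set and the Maximal Attractor

The reset maps contract $|\cdot|$ by the factor $1/2$. The compact set
$$Z=\{x\in X:z=0,\ \zeta=0,\ \xi\in\Gamma\}$$
is the union of its images under them, so $Z\subseteq\overline{R[x]}$ for all $x$. Let $x_*\in Z$ be the fixed point of one reset map; it is rational. Then $M=\overline{R[x_*]}$ is the unique minimal set, and $Z\subseteq M$.

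The set $X_0=\{x\in X:\xi\in\Gamma\}$ is closed and invariant. On a backward trajectory, $\xi$ is always the value of $\Xi$ at the history of the letters already used. In particular, $\Omega\subseteq X_0$.

For a state with $\xi=\Xi(\omega)$, write $\eta=\eta_\xi(x)$. By the bound on $\kappa$ and Lemma 4, a working step from this state satisfies
$$|\tilde C-C(\omega,y,z)|\le\eta/8,\qquad z^\downarrow\le z,\qquad z'\le\max(z^\downarrow,\phi^-(y)).\tag{4}$$

Suppose that a backward trajectory uses only working maps and that $c$ is a positive constant on it. Then all charges vanish, so its histories are regular. If $z$ is also constant, we call the trajectory *steady*. By (3), $\eta=0$ on a steady trajectory.

Let $\pi(x)=(y,z)$.

**Lemma 6.** *Every point of $\operatorname{hyp}\phi^+$ is the value of $\pi$ on a steady trajectory, and $\pi(\Omega)=\operatorname{hyp}\phi^+$.*

*Proof.* Let $0\le z\le\phi^+(y)$. Take the regular history $\omega$ constructed in Lemma 1, with its $p$ and $q_t$. Put
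$$x_{-t}=\Big(y,\ z,\ 1,\ p,\ q_t,\ \Xi(\omega^{(t)}),\ \big((z-\sigma\cdot y)\,\Xi(\omega^{(t)})\big)_\sigma\Big).$$
By Lemma 3, $f^\downarrow_{u_t}(x_{-t-1})=x_{-t}$. This is a steady trajectory.

Now suppose that the maximum of $z-\phi^+(y)$ on $\Omega$ is positive, and let $Y$ be the set where it is attained. A step from $x\in\Omega$ to $x'\in Y$ must be a working step, because $z'>0$. By (4), $z'\le z^\downarrow\le z$. Maximality then gives $x\in Y$ and $z'=z^\downarrow=z$, so $\tilde C\le0$ at $x$.

Hence $Y\subseteq F[Y]$, and $Y$ contains a recurrent backward trajectory. On it $c$ is non-increasing, hence constant, and $c\ge z>0$. The trajectory is therefore steady, and $C=\tilde C\le0$ at all negative times. Lemma 3 gives $z\le\phi^+(y)$, a contradiction. ∎

Robustness requires more than equality of projections: all of $\Omega$ must lie in $M$. Call a working step *quiet* if it starts with $\xi=\Xi(\omega)$ for a regular $\omega$, and $z\le\min(\phi^+(y),c')$. By (4) and Lemma 3, a quiet step has $z'-z\ge-\eta/8$. Put $V=z-\eta/2$. By (3), a quiet step satisfies
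$$V'-V\ \ge\ (z'-z)-\tfrac12|z'-z|+\tfrac14\eta\ \ge\ \tfrac1{16}\eta+\tfrac12(z'-z)_+ .\tag{5}$$

**Lemma 7.** *If a steady trajectory has $z\equiv\bar z$ with $0<\bar z\le\phi^-(y)$, then its endpoint $x_0$ lies in $M$.*

*Proof.* Note that $\bar z\le c$. Fix $0<\epsilon<\bar z$, and take $W$ and $g$ from Lemma 4 for $(s,s')=(\bar z-\epsilon,\bar z)$. Let $\ell$ be the length of $W$. Put $\epsilon_1=\min(\epsilon,g)$, and fix integers $k>24/\epsilon_1$ and $L\ge1$.

We build a second trajectory from time $-L-k\ell$ to time $0$. It starts at the state of the given trajectory at that time, with $z$ and $\zeta$ replaced by $0$. This point lies in $Z\subseteq M$. The controls are chosen as follows.

- The blocks are always those of the given trajectory.
- During the first $k\ell$ steps, the free bits prepend $k$ copies of $W$. During the last $L$ steps, they are those of the given trajectory.
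- We use $f^\uparrow$ in the $k$ steps that immediately follow the completion of a copy of $W$, and $f^\downarrow$ in all other steps.

The coordinates $y,c,p,q$ agree on the two trajectories, because the free bits do not affect them. All histories are regular. Also $z\le\bar z$ throughout, since $\psi<\bar z$ whenever $f^\uparrow$ is used. So every step is quiet. Thus $V$ is non-decreasing, and it stays in $[-1/2,1]$.

Consider a step that uses $f^\uparrow$ and starts with $V<\bar z-2\epsilon$. If $\eta\ge\epsilon_1$, then $V$ gains at least $\epsilon_1/16$ by (5). If $\eta<\epsilon_1$, then $z<\psi-\epsilon/2$, and
$$z'\ge\min(z-\eta/8+g,\ \psi)\ge z+\epsilon_1/2 .$$
Again $V$ gains at least $\epsilon_1/16$. By the choice of $k$, this cannot happen $k$ times.

Hence $V\ge\bar z-2\epsilon$ at time $0$. At that time $|z-\bar z|\le2\epsilon$ and $\eta\le4\epsilon$, and $\xi$ is within $2^{1-L}$ of its value at $x_0$. Letting $\epsilon\to0$ and $L\to\infty$, we obtain points of $M$ converging to $x_0$. ∎

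**Lemma 8.** *We have $\pi(M)=\operatorname{hyp}\phi^-$. If $\phi^-=\phi^+$, then $M=\Omega$.*

*Proof.* By (4), the closed set $\{x\in X_0:z\le\phi^-(y)\}$ is invariant, so it contains $M$. The points of $\operatorname{hyp}\phi^-$ with $z=0$ lie in $\pi(Z)$. The others lie in $\pi(M)$ by Lemmas 6 and 7.

Let $\phi^-=\phi^+$, and suppose that $M\ne\Omega$. In the norm of Lemma 5, the distance to $M$ does not increase along trajectories. So the set $Y$ of points of $\Omega$ farthest from $M$ satisfies $Y\subseteq F[Y]$. Take a recurrent backward trajectory in $Y$. It uses no reset map, since these send $X_0$ into $Z$. Hence $c$ is constant on it, and $z\le c$.

If $c=0$, then $z\equiv0$. If $c>0$, the histories are regular, and all steps are quiet by Lemma 6. Then $V$ is monotone, hence constant. By (5), every step has $\eta=0$ and $z'\le z$, while quietness gives $z'\ge z$. So the trajectory is steady. Since $x_0\notin M$, Lemma 7 again forces $z\equiv0$.

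Now replace $\zeta$ by $0$ in $x_{-L}$, obtaining a point of $Z$. Apply to it the maps $f_u^\downarrow$ with the letters of the given trajectory. All coordinates except $\zeta$ agree on the two trajectories, and the difference in $\zeta$ is at least halved at each step. Letting $L\to\infty$ gives $x_0\in M$, a contradiction. ∎

### 3.5 The Main Theorem and Lower Bounds

**Theorem 1.** *Let $d\ge0$, and let $\phi^-\le\phi^+$ in $\mathcal L_d$ be lower and upper semicomputable, respectively. There are a rational box, two rational piecewise affine self-maps of it, and a rational point $x_*$ with the following properties, where $\pi$ is the projection to the first $d+1$ coordinates.*

1. *Both maps are non-expansive in a common norm.*
2. *$\overline{R[x_*]}$ is the unique minimal set, and $\pi(\overline{R[x_*]})=\operatorname{hyp}\phi^-$.*
3. *$\pi(CR[x_*])=\operatorname{hyp}\phi^+$.*
4. *The system is robust if and only if $\phi^-=\phi^+$.*

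*The dimension is bounded in terms of $d$ alone. The box, the maps and the point can be computed from programs for $\phi^\pm$.*

*Proof.* It remains to reduce the number of maps to two. List the maps constructed above as $f_1,\dots,f_k$, and put $\iota(x)=(f_1(x),\dots,f_k(x))$. On $X^k$ define
$$g(x_1,\dots,x_k)=\iota(x_1),\qquad h(x_1,\dots,x_k)=(x_2,\dots,x_k,x_*).$$
Both are non-expansive for the maximum over the factors of the norm of Lemma 5. The map $h^k$ is constant, and its value $\mathbf x_*=(x_*,\dots,x_*)$ is our new initial point. We have
$$gh^{i-1}\iota=\iota f_i\quad(1\le i\le k),\qquad g(\mathbf x_*)=\iota(x_*).$$

For $Y\subseteq X$, put $\widehat Y=\bigcup_{i=0}^kh^i\iota(Y)$. These identities give $\overline{R[\mathbf x_*]}=\widehat M$. This is the unique minimal set, because $\mathbf x_*$ is reachable from every point.

The identities also show that every point of $\widehat\Omega$ has a predecessor in $\widehat\Omega$. Conversely, take a backward trajectory of $\{g,h\}$. If it uses $h$ in $k$ consecutive steps, it passes through $\mathbf x_*$ and ends in $\widehat M\subseteq\widehat\Omega$. Otherwise, its first factors at the times when $g$ is applied form a backward trajectory in $X$, so it again ends in $\widehat\Omega$. Thus $\widehat\Omega$ is the maximal attractor, and $CR[\mathbf x_*]=\widehat\Omega$ by Proposition 1.

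For $Y=M$ and $Y=\Omega$, the projection of $\widehat Y$ to the first factor is $F[Y]\cup\{x_*\}=Y$. Items 2 and 3 now follow from Lemmas 8 and 6. They rule out robustness when $\phi^-\ne\phi^+$. When $\phi^-=\phi^+$, Lemma 8 gives $\widehat\Omega=\widehat M$, and Proposition 1 gives robustness.

The box, the maps and the point were obtained effectively from $P^\pm$. The number of letters and the size of the register are bounded in terms of $d$, $r$ and the degrees of $P^\pm$. Proposition 2 bounds these in terms of $d$. ∎

Call a system *admissible* if it consists of two rational piecewise affine self-maps of a rational box that are non-expansive in a common norm. We first obtain a converse to Collins' theorem.

**Corollary 1.1.** *A function $\phi\in\mathcal L_d$ is computable if and only if $\operatorname{hyp}\phi=\pi(\overline{R[x_*]})$ for some robust admissible system and some rational $x_*$.*

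*Proof.* One direction is Theorem 1. For the other, let $R_n$ be the set of points reached from $x_*$ in at most $n$ steps. Then
$$R_n\subseteq\overline{R[x_*]}\subseteq R_n\cup F^{\circ n}[X].$$
Both bounds are computable finite unions of rational polytopes. By robustness and Proposition 1, their Hausdorff distance tends to $0$. So $\operatorname{hyp}\phi$ can be approximated to any prescribed accuracy. The same then holds for $\phi(y)=\max\{z-|y-y'|:(y',z)\in\operatorname{hyp}\phi\}$. ∎

For example, taking $\phi=1-\operatorname{dist}(\cdot,K)$ realizes any nonempty computable compact $K\subseteq[0,1]^d$ as the top face of the projected minimal set.

By [12, Lemma 1], robustness at $x$ means that for each $\epsilon$ there is a $\delta$ such that all $\delta$-chains from $x$ stay $\epsilon$-close to $R[x]$. The next result shows that this cannot be made quantitative on the class of admissible systems. Distances are in the maximum norm.

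**Corollary 1.2.** *There is $n$ such that, for every computable $T:\mathbb N\to\mathbb N$, some robust admissible system of dimension at most $n$ and some rational $x_*$ have the following properties. Let $a$ be the supremum of the first coordinate on $R[x_*]$.*

1. *Every algorithm, on all sufficiently large inputs $k$, fails to produce a rational within $2^{-k}$ of $a$ in $T(k)$ steps.*
2. *For all large $k$, some $1/T(k)$-chain from $x_*$ ends at distance more than $2^{-k}$ from $R[x_*]$.*
3. *For all large $k$, some point of $R[x_*]$ is at distance more than $2^{-k}$ from every point reached from $x_*$ in at most $T(k)$ steps.*

*Proof.* We may assume that $T(k)\ge2^k$. Consider three kinds of rational sequences indexed by $k$.

- For each algorithm, take its output on input $k$ within $T(k)$ steps, or $0$ if there is none.
- For each pair of rational piecewise affine self-maps of a rational box and each rational initial point, take the largest first coordinate reached in at most $T(k)$ steps.
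- For the same data, compute a Lipschitz constant $L$ and a finite rational $\rho$-net of the box containing the initial point, where $(1+L)\rho<1/T(k)$. Take the largest first coordinate reached by a $1/T(k)$-chain inside this net.

These sequences form a uniformly computable list $E_1,E_2,\dots$. We avoid them all by the standard argument for Schnorr null sets [20]. Let $O$ be the union of the open intervals with center $E_e(k)$ and radius $2^{1-k}$, over $e\ge1$ and $k\ge e+4$. Its measure is at most $1/2$, and its measure inside any rational interval is computable. Bisect $[0,1]$ repeatedly, each time finding a closed half in which $O$ does not have full measure. The limit $a$ is computable and lies outside $O$. So for every $e$ we have $|E_e(k)-a|>2^{-k}$ for all large $k$.

Apply Theorem 1 with $d=0$ and $\phi^-=\phi^+=a$. Items 1 and 3 follow from the first two kinds of sequence. Rounding a trajectory to the net gives a $1/T(k)$-chain, so this system's sequence of the third kind is at least $a-2^{-k}$. For large $k$ it must therefore exceed $a+2^{-k}$, which is item 2. ∎

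Finally, we consider criteria for robustness. In every system from Theorem 1, non-expansiveness makes $x\mapsto\overline{R[x]}$ continuous and the unique minimal set Lyapunov stable. So all these systems satisfy the necessary conditions of [12, Theorems 2 and 3].

**Corollary 1.3.** *There is a computable sequence of admissible systems $F_e$, of bounded dimension and each with a unique minimal set, such that $\{e:F_e\text{ is robust}\}$ is $\Pi^0_2$-complete. There is also an admissible system with a rational point whose chain reachable set is not computable.*

*Proof.* Let $W_e$ be the $e$-th c.e. set. Take $d=0$, $\phi^+=1$ and $\phi^-=1-2^{-\#W_e}$, with $2^{-\infty}=0$. The system is robust exactly when $W_e$ is infinite, which is a $\Pi_2^0$-complete property of $e$. For the second statement, take $\phi^-=0$, and let $\phi^+$ be an upper semicomputable number that is not computable. ∎

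## 4 Discussion and Conclusions

Proposition 1 says exactly when a non-expansive system on a compact connected space is robust. Corollary 1.3 shows that no exact criterion can be checked by an algorithm. Any sufficient condition that an algorithm can confirm misses some robust admissible system. Any necessary condition whose failure an algorithm can confirm is satisfied by some admissible system that is not robust. Useful sufficient conditions for smaller classes may still exist.

Neither the number of maps nor the Lipschitz constant in Theorem 1 can be lowered. A single rational piecewise affine self-map of a rational box has a rational fixed point, so a unique minimal set must be that point. If all maps have Lipschitz constant $L<1$, then every $\delta$-chain stays within $\delta/(1-L)$ of a trajectory. Such a system is always robust, with a linear relation between $\epsilon$ and $\delta$.

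The norm in Lemma 5 depends on the system, and the dimension is very large. We do not know whether Theorem 1 holds for the Euclidean norm or the maximum norm, or in small dimensions.
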